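\documentclass[12pt]{report}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[chapter]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\stoch}{\mathbf{Stoch}}
\newcommand{\cgst}{\mathbf{CGStoch}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\nn}{\mathbb N}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\ban}{\mathrm{ban}}

\title{Causal Theories with Hidden Variables:\\ A Criterion for Compatibility\\ over General Measurable Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fong showed that every model of the causal theory of a directed acyclic graph $G$, in the category of measurable spaces and stochastic maps, has a prior compatible with $G$. We ask with which other graphs $H$ the prior on the observed variables must be compatible. Both graphs may have hidden variables. The graph $G$ is arbitrary, while in $H$ no hidden variable may have an observed parent.

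We give a graphical criterion that can be checked in polynomial time. It is necessary, as is shown by a single countably generated model that does not depend on $H$. It is sufficient, on all measurable spaces, when $H$ is \emph{closed}; the closed graphs include the usual diagrams with bidirected edges, and a representative of every mDAG. Assuming the continuum hypothesis, it is sufficient for countably generated models whether or not $H$ is closed. With the same assumptions placed on both graphs, we deduce a complete invariant for observational equivalence. The proof of necessity uses spaces that are not standard Borel, and does not settle the corresponding problem for finite variables.
\end{abstract}

\chapter*{Introduction}

One set of observations will usually admit several causal explanations. Two correlated variables may be explained by letting the first cause the second, by letting the second cause the first, or by positing a hidden cause of both. To understand what a causal structure asserts, we therefore want to know when everything it explains is also explained by a rival.

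In Fong's framework \cite{Fo}, a causal structure $G$ generates a monoidal category, its causal theory. A model $P$ of this theory in $\stoch$, the category of measurable spaces and stochastic maps, gives a measure $P[w]$, the prior, on each set $w$ of variables. The main theorem of that work \cite[Theorem 4.5]{Fo} states that the prior on all the variables is compatible with $G$. This provides one explanation of the prior. In what follows we keep the generality of that theorem, and look for all the explanations that are guaranteed to exist, including those that call on hidden common causes.

\subsection*{Overview of the literature}

Three bodies of work bear on this question. The first develops Fong's theorem. Jacobs, Kissinger and Zanasi \cite{JKZ} identify finite Bayesian networks with functors. Fritz and Klingler \cite{FK} prove that, in a Markov category with conditionals, compatibility with a fully observed structure is equivalent to the independences given by \emph{d}-separation. Forr\'e \cite{For} proves a global Markov property for networks with inputs, under assumptions that provide the necessary conditionals. When conditionals exist and the rival has no hidden variables, our question is thus answered by \emph{d}-separation; see also \cite{VP,OHA}.

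The second compares structures that do have hidden variables. Evans \cite{E1} reduces these to hypergraphs called mDAGs, and he and Henson, Lal and Pusey \cite{HLP} give rules for showing two of them equivalent. For finite variables, deciding equivalence is a well-known problem \cite{E2}. The work closest to ours is that of Ansanelli, Wolfe and Spekkens \cite{AWS}, who determine the dominance order on three observed finite variables, and part of it on four.

The third concerns the failure of conditionals. Dieudonn\'e \cite{Di} showed that they need not exist on countably generated spaces, so that in $\stoch$ even a single arrow cannot always be reversed. The usual rules for exchanging one explanation for another are then unavailable. We shall see that so few exchanges survive that they can be classified.

\subsection*{Outline}

Chapter 1 recalls models of causal theories and fixes our language for hidden variables. Chapter 2 states the criterion and the main theorem. We prove sufficiency in Chapter 3 and necessity in Chapter 4. In Chapter 5 we apply the theorem to observational equivalence.

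\subsection*{New contributions}

The main contribution is Theorem \ref{th.main}. Let $G$ be any causal structure, and let $H$ be one in which no hidden variable has an observed parent. The theorem gives a necessary graphical condition for all priors of $G$ to be compatible with $H$. The condition is also sufficient if $H$ is closed, or if the models are countably generated and the continuum hypothesis holds. There is no bound on the number of variables. Fong's theorem, which we use, is the case in which $H=G$ and nothing is hidden. Theorem \ref{th.equiv} gives the resulting classification up to equivalence.

The main constructions are a way of assembling a random variable from independent shares (Proposition \ref{pr.shares}), and the test model of Chapter 4. They adapt classical devices, which we credit where they are used.

\chapter{Preliminaries on Causal Models}

We need only a concrete description of the models of a causal theory, and we recall it here. We work throughout in ZFC, and say so whenever the continuum hypothesis is assumed.

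\section{Models and their priors}

A \emph{causal structure} $G$ is a finite directed acyclic graph, with vertex set $V$. Paths are directed, and each vertex counts among its own ancestors and descendants. A set is \emph{ancestral} if it contains the parents of its members, and an ordering is \emph{ancestral} if parents precede children.

A model $P$ of the causal theory of $G$ in $\stoch$, or briefly a \emph{model of $G$}, is specified by a measurable space $Pv$ and a stochastic map
\[
P[v|\pa(v)]:\prod_{p\in\pa(v)}Pp\longrightarrow Pv,
\]
the \emph{mechanism}, for each vertex $v$. It is \emph{countably generated}, or a model in $\cgst$, if each $Pv$ has a countably generated $\sigma$-algebra.

We use Theorems 4.5 and 4.6 of \cite{Fo} in the following form. For any ancestral ordering, the prior $P[V]$ is the law obtained by drawing the variables in that order, each from its mechanism, and $P[w]$ is the marginal of $P[V]$ on $w$. In particular, the mechanism of $v$ is a conditional for $v$ given all its predecessors.

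By a conditional we always mean a stochastic map. A random variable with values in a standard Borel space has a conditional given any other random variable, whatever the space of the latter \cite[Theorem 6.3]{Ka}. Subsets of measurable spaces carry the trace $\sigma$-algebra. If a subset $X$ meets every measurable set of positive $\mu$-measure, then $B\cap X\mapsto\mu(B)$ is a well-defined measure on $X$, the \emph{trace} of $\mu$.

\section{Hidden variables}

Fix a finite set $w$ of \emph{observed} variables. From now on every causal structure contains $w$, and its other vertices are \emph{hidden}. When two structures are compared, we regard their hidden vertices as distinct.

\begin{defn}[Compatibility]
A probability measure $\mu$ on $\prod_{v\in w}X_v$ is \emph{compatible} with $H$ if, for some choice of measurable spaces at the hidden vertices, it is the marginal of a measure that factorises into conditionals according to $H$. Equivalently, $\mu=Q[w]$ for a model $Q$ of $H$ with $Qv=X_v$ for all $v\in w$.
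\end{defn}

\begin{defn}[Exogenous structure, face, closed structure]
A causal structure is \emph{exogenous} if no hidden vertex has an observed parent. For a hidden vertex $\ell$ of such a structure, let $O(\ell)$ be the set of $c\in w$ for which there is a path from $\ell$ to $c$ whose other vertices are all hidden. A \emph{face} is a subset of $w$ that has at most one element or lies in some $O(\ell)$.

An exogenous structure is \emph{closed} if, for each face $K$ with $|K|\ge2$, the set $\{\ell\mid K\subseteq O(\ell)\}$ has a member that is a descendant of all its members.
\end{defn}

The faces, together with the arrows between observed vertices, form the mDAG of the structure in the sense of Evans \cite{E1}.

\begin{ex}[Closed structures]
Suppose that the hidden vertices have no parents, and that no two of them have two children in common. Then the structure is closed. This covers structures without hidden variables, and diagrams in which each hidden cause is drawn as a bidirected edge.

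Moreover, every mDAG comes from a closed structure. Take one hidden vertex for each face with at least two elements, with arrows to the elements of that face and to the hidden vertices of its proper subsets.
\end{ex}

Hidden vertices can pass on whatever they receive, and this allows a convenient normalisation.

\begin{lem}\label{lem.short}
Let $H$ be exogenous. Form $H^+$ by adding an arrow $\ell\to v$ whenever there is a nontrivial path from $\ell$ to $v$ whose vertices other than $v$ are hidden. Then $H$ and $H^+$ have the same priors on $w$, both in $\stoch$ and in $\cgst$.
\end{lem}
\begin{proof}
A model of $H$ gives one of $H^+$ that ignores the new arrows. Conversely, given a model $Q$ of $H^+$, assign to each hidden $\ell$ the product of the spaces $Qm$ over the ancestors $m$ of $\ell$, all of which are hidden. Each vertex reads every hidden value it needs from one fixed parent in $H$ that holds it, and then applies its mechanism in $Q$. A hidden vertex outputs the values it has read together with the new one. This model of $H$ has the same prior on $w$.
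\end{proof}

Passing to $H^+$ changes neither the faces, nor closedness, nor the arrows between observed vertices. In Chapters 3 and 4 we therefore assume $H=H^+$. Writing $L(c)$ for the set of hidden parents of $c\in w$, each $L(c)$ is then ancestral, and a set $K$ with $|K|\geq2$ is a face exactly when $\bigcap_{c\in K}L(c)\ne\varnothing$.

\chapter{The Compatibility Criterion}

To imitate a model of $G$ inside $H$, we must decide where each variable of $G$ is to be drawn, and which vertices must then be told its value. The criterion keeps track of this.

\section{Audiences}

\begin{ex}\label{ex.exo}
Let $w=\{a,c,d\}$, and consider the structures
\[
G:\quad a\to u,\quad c\leftarrow u\to d,
\qquad\qquad
H:\quad c\leftarrow a\to d,\quad c\leftarrow\ell\to d.
\]
On finite spaces $H$ can imitate $G$: the hidden vertex $\ell$ draws in advance a value of $u$ for each possible value of $a$, and $c$ and $d$ look up the relevant one.

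Suppose that no such table is available. As $c$ and $d$ both need $u$, it must be drawn among the hidden variables of $H$. Its cause $a$ must then be drawn there too. But the value of $a$ now has to reach all of $a$, $c$ and $d$, and no hidden vertex of $H$ does so.
\end{ex}

\begin{defn}[Audience]
Let $G$ be a causal structure and $H$ an exogenous one. We define the \emph{audience} $K(p)\subseteq w$ of each vertex $p$ of $G$ recursively, treating children before parents. Say that an arrow $p\to u$ of $G$ is \emph{carried} if $p$ is observed, $K(u)$ consists of a single vertex $c$, and $p\to c$ is an arrow of $H$. Then put
\[
K(p)=(\{p\}\cap w)\ \cup\bigcup_{p\to u\text{ not carried}}K(u).
\]
\end{defn}

Thus $K(p)$ is the set of observed vertices that can be reached from $p$ along uncarried arrows. Audiences depend on $H$ only through its subgraph on $w$. They are found in one pass through $G$, so condition (iv) below can be checked in polynomial time.

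\section{The main theorem}

\begin{thm}\label{th.main}
For every causal structure $G$ with observed variables $w$ there is a countably generated model $P_G$ with the following property. Let $H$ be any exogenous causal structure with observed variables $w$, and consider the statements:
\begin{enumerate}[(i)]
\item $P[w]$ is compatible with $H$ for every model $P$ of $G$ in $\stoch$.
\item $P[w]$ is compatible with $H$ for every model $P$ of $G$ in $\cgst$.
\item $P_G[w]$ is compatible with $H$.
\item The audience of every vertex of $G$ is a face of $H$.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv). If $H$ is closed, all four statements are equivalent. If the continuum hypothesis holds, then (ii), (iii) and (iv) are equivalent for every exogenous $H$. In both cases the model of $H$ in (ii) may be taken to be countably generated.
\end{thm}

The first two implications are immediate. Before proving the others we give some instances.

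\begin{ex}
If neither structure has hidden vertices, (iv) says that every arrow is carried, that is, that $G$ is a subgraph of $H$. Taking $H=G$ gives Fong's theorem.

In Example \ref{ex.exo} we have $K(u)=\{c,d\}$ and $K(a)=\{a,c,d\}$, so (iv) fails. Thus the standard removal of the parents of a hidden variable \cite{E1} is not valid in $\cgst$.
\end{ex}

\begin{ex}\label{ex.ch}
Let $H$ have two hidden vertices, with children $\{a,c,d\}$ and $\{b,c,d\}$, and no other arrows. Let $G$ be a copy of $H$ with the arrow $c\to d$ added. Then $K(c)=\{c,d\}$, and (iv) holds. Here $H$ is not closed. The variable $c$ depends on both hidden causes and must be known to $d$, yet no hidden vertex sees both causes. Under the continuum hypothesis, $H$ nonetheless imitates every countably generated model of $G$.
\end{ex}

\chapter{Imitating a Model}

In this chapter we assume (iv), fix a model $P$ of $G$, and build a model $Q$ of $H$ with $Q[w]=P[w]$. The difficulty lies with the variables that several observed vertices need.

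\section{Shared variables}

Call a vertex $u$ of $G$ \emph{shared} if $|K(u)|\ge2$, and let $U$ be the set of shared vertices. For $u\in U$ put
\[
F(u)=\bigcap_{c\in K(u)}L(c),
\]
which is nonempty by (iv). An arrow $p\to u$ into a shared vertex is not carried, so $K(p)\supseteq K(u)$. Hence $U$ is ancestral, and $F(p)\subseteq F(u)$.

\begin{lem}\label{lem.reduce}
Suppose given a model $Q$ of the subgraph of $H$ on its hidden vertices, and measurable functions
\[
g_u:\prod_{\ell\in F(u)}Q\ell\longrightarrow Pu\qquad(u\in U)
\]
whose joint law is $P[U]$. Then $Q$ extends to a model of $H$ with $Qc=Pc$ for $c\in w$ and $Q[w]=P[w]$.
\end{lem}
\begin{proof}
For $c\in w$ let $V_c=\{u\mid K(u)=\{c\}\}$. The mechanism of $c$ first computes $g_u$ for each $u\in U$ with $c\in K(u)$; this is possible as $F(u)\subseteq L(c)$. It next draws the variables of $V_c$, in ancestral order, from their mechanisms in $P$. Finally it outputs the value of $c$, which it has either computed or drawn, since $c\in K(c)$.

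The draws have the inputs they require. Indeed, let $p$ be a parent of $u\in V_c$. If $p\to u$ is carried, then $p$ is an observed parent of $c$ in $H$, and we read its output. If not, then $c\in K(p)$, so $p$ has been computed or lies in $V_c$.

Now run $H$ in an ancestral order with the hidden vertices first. This produces the variables of $U$, with law $P[U]$, and then draws those of each $V_c$ in turn. Each is drawn once, after its parents, from its mechanism in $P$. These variables form an ancestral set containing $w$, so the outputs have law $P[w]$.
\end{proof}

\begin{proof}[Proof of (iv)$\Rightarrow$(i) for closed $H$]
For $u\in U$, let $\ell(u)$ be the member of $F(u)$ that is a descendant of all its members. Put $Q\ell=\prod_{\ell(u)=\ell}Pu$, and let the mechanism of $\ell$ draw these variables in ancestral order. If $p\to u$ then $\ell(p)\in F(p)\subseteq F(u)$, so $\ell(p)$ is equal to $\ell(u)$ or, as $H=H^+$, is a parent of it. The draws are therefore possible, and have joint law $P[U]$. Apply Lemma \ref{lem.reduce} with the projections as the $g_u$. The resulting model is countably generated if $P$ is.
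\end{proof}

\section{Assembling a variable from independent shares}

When $H$ is not closed there may be no one place at which to draw $u$. Instead, each vertex of $F(u)$ will draw an independent share, and $u$ will be a function of these shares. On standard Borel spaces this is routine. In general the problem is to make every combination of shares give a point of $Pu$.

The recursion below is in the spirit of the theorem that, under the continuum hypothesis, every subset of the plane lies in the $\sigma$-algebra generated by arbitrary rectangles \cite{Ra}. It stores information on almost disjoint sets, as in \cite{JS}. We must in addition keep the shares random.

\begin{prop}\label{pr.shares}
Assume the continuum hypothesis. Let $P$ be a countably generated model of a causal structure with vertex set $U$. Let $F(u)$, for $u\in U$, be nonempty subsets of a finite set $L$, with $F(p)\subseteq F(u)$ whenever $p\to u$. Then there are countably generated probability spaces $\Lambda_\ell$, for $\ell\in L$, and measurable functions $g_u:\prod_{\ell\in F(u)}\Lambda_\ell\to Pu$ whose joint law under the product measure is $P[U]$.
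\end{prop}
\begin{proof}
\emph{Step 1: Borel mechanisms.} The $\sigma$-algebra of a countably generated space is the inverse image of the Borel sets under some map to $[0,1]$. Measurable real functions are constant on the fibres of this map, and any section of it over its image is measurable. We may thus assume that each $Pu$ is a subset of $[0,1]$.

The mechanism of $u$ gives a measurable map from $\prod_{p\in\pa(u)}Pp$ to the Polish space of probability measures on $[0,1]$. A measurable map from a subset of a measurable space to a nonempty Polish space extends measurably to the whole space \cite[Theorem 12.2]{Ke}. Extending, and taking quantile functions, we obtain a Borel map
\[
\Phi_u:[0,1]^{\pa(u)}\times2^\nn\longrightarrow[0,1].
\]
For $x\in\prod_pPp$, the map $\Phi_u(x,-)$ sends the fair coin measure to the law of $u$ given $x$, regarded as a measure on $[0,1]$. For such $x$, the set
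\[
M_u(x)=\{t\in2^\nn\mid\Phi_u(x,t)\in Pu\}
\]
meets every Borel set $B$ of positive measure. Indeed, by Lusin's theorem $B$ has a compact subset of positive measure on which $\Phi_u(x,-)$ is continuous. Its image is a compact set to which the mechanism gives positive probability, and so it meets $Pu$.

\emph{Step 2: shares.} An \emph{address} is a pair consisting of a vertex $u$ and a family, indexed by $F(u)$, of finite binary strings of a common length. Let $\mathcal A$ be the countable set of addresses. A \emph{share} is a point $(\nu,T)$ of $S=2^\nn\times2^{\mathcal A}$; we call $\nu$ its \emph{name} and $T$ its \emph{table}. Give $S$ the fair coin measure.

For a family of shares $\lambda=(\nu_\ell,T_\ell)_{\ell\in F(u)}$, let $d_n(u,\lambda)$ be the address formed from $u$ and the first $n$ digits of each name $\nu_\ell$. Define $t_u\in2^\nn$, and then recursively $g_u\in[0,1]$, by
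\[
t_u(n)=\sum_{\ell\in F(u)}T_\ell\big(d_n(u,\lambda)\big)\bmod2,
\qquad
g_u=\Phi_u\big((g_p)_{p\in\pa(u)},t_u\big).
\]
As $F(p)\subseteq F(u)$, each $g_u$ is a Borel function on $S^{F(u)}$. Distinct pairs $(u,n)$ use distinct addresses. So if the shares are drawn independently, then conditionally on the names the $t_u(n)$ are independent fair bits. The joint law of the $g_u$ is therefore the image of $P[U]$ in $[0,1]^U$.

It now suffices to find sets $\Lambda_\ell\subseteq S$, each meeting every compact set of positive measure, such that each $g_u$ maps $\prod_{\ell\in F(u)}\Lambda_\ell$ into $Pu$. For with the trace measures the inclusion $\prod_\ell\Lambda_\ell\to S^L$ preserves measure, and a measure on $\prod_uPu$ is determined by its image in $[0,1]^U$.

\emph{Step 3: choosing the shares.} By the continuum hypothesis we may list in order type $\omega_1$ all pairs $(\ell,C)$ with $\ell\in L$ and $C\subseteq S$ compact of positive measure. At stage $(\ell,C)$ we add one point of $C$ to $\Lambda_\ell$. We maintain two conditions: the chosen shares have distinct names, and each $g_u$ takes values in $Pu$ on the product of the sets chosen so far. Both pass to limits. Before any stage, only countably many shares have been chosen.

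At stage $(\ell,C)$, use Fubini's theorem to choose an unused name $\nu$ for which the section $C_\nu\subseteq2^{\mathcal A}$ has positive measure. We must choose a table $T\in C_\nu$. Call $(u,\lambda)$ a \emph{task} if $\ell\in F(u)$, and $\lambda$ is a family indexed by $F(u)$ with the new share in place $\ell$ and an already chosen member of $\Lambda_m$ in each other place $m$. The set of addresses
\[
A(u,\lambda)=\{d_n(u,\lambda)\mid n\in\nn\}
\]
depends only on $u$ and the names. Since names are distinct, the address sets of distinct tasks have finite intersection.

List the tasks in a finite or infinite sequence so that $(p,\lambda|_{F(p)})$ precedes $(u,\lambda)$ whenever $p$ is a proper ancestor of $u$ with $\ell\in F(p)$. This is possible, as there are countably many tasks and each has finitely many such prerequisites. We define $T$ on their address sets in turn. We preserve the condition that the completions of $T$ lying in $C_\nu$ have positive measure, for the fair coin measure on the addresses still undefined.

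On reaching $(u,\lambda)$, the values $x=(g_p)_{p\in\pa(u)}$ have been fixed, by earlier tasks or at earlier stages, and lie in $\prod_pPp$. The table is so far defined at only finitely many points of $A(u,\lambda)$. By Fubini's theorem, the ways of filling in the rest of $A(u,\lambda)$ that preserve our condition form a Borel set of positive measure. The resulting values of $t_u$ are obtained from these by inserting finitely many fixed bits and adding a fixed sequence, so they too form a Borel set of positive measure. This set meets $M_u(x)$. We fill in the table accordingly, and then $g_u(\lambda)\in Pu$.

The successive sets of completions in $C_\nu$ are nonempty, compact and decreasing. Any $T$ in their intersection gives the required share $(\nu,T)$.
\end{proof}

\begin{proof}[Proof of (iv)$\Rightarrow$(ii) under the continuum hypothesis]
Apply the proposition to the restriction of $P$ to the ancestral set $U$, with $L$ the set of hidden vertices of $H$. Let each hidden vertex $\ell$ ignore its parents and draw a point of $\Lambda_\ell$. Lemma \ref{lem.reduce} then gives a countably generated model of $H$ with prior $P[w]$.
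\end{proof}

\chapter{A Test Model}

We now construct $P_G$ and prove (iii)$\Rightarrow$(iv). In this model each shared variable draws a uniform real number and passes it on. The reals have non-measurable colours, and each space omits certain combinations of colours. A stochastic map cannot detect these colours, yet must return a measure on its codomain for every input. This will force the reals to be supplied by hidden variables. The continuum hypothesis is not used in this chapter.

\section{Two lemmas from measure theory}

The first lemma combines Bernstein's construction of non-measurable sets \cite[Chapter 5]{Ox} with a perfect set argument of the kind used by Mycielski \cite{My}.

\begin{lem}[Generic colouring]\label{lem.col}
Let $\Gamma$ be a nonempty countable set. There is a function $\chi:[0,1]\to\Gamma$ with the following property. Let $n\ge1$, and let $S\subseteq[0,1]^n$ be a Borel set of tuples with distinct entries, carrying a probability measure whose one-dimensional marginals have no atoms. Then for each $\gamma\in\Gamma^n$ there is $s\in S$ with $\chi(s_i)=\gamma_i$ for all $i$.
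\end{lem}
\begin{proof}
We first show that $S$ contains continuum many tuples, no two of which have an entry in common. Let $m$ be the measure, and let $C\subseteq S$ be compact with $m(C)>0$. The pairs of tuples with an entry in common are $m\otimes m$-null, so the support of $m|_C$ contains two tuples with no common entry. Small closed neighbourhoods of these in $C$ are compact sets $C_0,C_1$ of positive measure, such that no tuple of $C_0$ shares an entry with a tuple of $C_1$. Repeat this within $C_0$ and $C_1$, and so on, and take a point from the intersection along each infinite branch.

There are continuum many triples $(n,S,\gamma)$. Well-order them so that each has fewer than continuum many predecessors, and treat them in turn. At each step fewer than continuum many reals have been coloured, so $S$ has a tuple with no coloured entry. Colour it according to $\gamma$. At the end, colour any remaining reals arbitrarily.
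\end{proof}

Taking $n=1$ shows that each colour class meets every Borel set of positive Lebesgue measure.

\begin{defn}[Relative countability]
Let $X$ and $Y$ be random variables, with $X$ taking values in $[0,1]^n$. We say that $X$ is \emph{countable over} $Y$ if there are measurable functions $f_1,f_2,\dots$ such that $X\in\{f_1(Y),f_2(Y),\dots\}$ almost surely.
\end{defn}

If two variables are countable over $Y$, then so is their pair. Part (ii) of the next lemma is a form of the principle that information common to several variables requires a common ancestor \cite{SA}.

\begin{lem}\label{lem.count}
\begin{enumerate}[(i)]
\item $X$ is countable over $Y$ if and only if $X$ is almost surely an atom of its conditional law given $Y$.
\item Let $(Z_h)$ be the variables of a model, and let $A$ and $B$ be ancestral sets. If $X$ is countable over $Z_A$ and over $Z_B$, then it is countable over $Z_{A\cap B}$.
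\end{enumerate}
\end{lem}
\begin{proof}
By a Borel isomorphism we may take $n=1$.

(i) If $X$ is countable over $Y$, its conditional law is almost surely concentrated on a countable set, and hence on its atoms. Conversely, every atom of a probability measure on $[0,1]$ is its quantile at some rational level, and the rational quantiles of the conditional law are countably many measurable functions of $Y$.

(ii) Almost surely $X=f_i(Z_A)=g_j(Z_B)$ for some $i,j$, where $(f_i)$ and $(g_j)$ witness the two hypotheses. No arrow joins $A\setminus B$ and $B\setminus A$. So the mechanisms give a conditional for these two sets of variables, given $Z_{A\cap B}=z$, that is a product. Under it $f_i(Z_A)$ and $g_j(Z_B)$ are independent, with laws $\alpha_{i,z}$ and $\beta_{j,z}$, say. By Fubini's theorem, the probability that they agree at a point which is not an atom of $\alpha_{i,z}$ is zero. Thus $X$ is almost surely a rational quantile of one of the $\alpha_{i,z}$.
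\end{proof}

\section{Construction of the model}

Apply Lemma \ref{lem.col} with $\Gamma=\nn\times\big((w\times\nn)\cup\{\ast\}\big)$, and write
\[
\chi(t)=(\tg(t),\ban(t)).
\]
We think of the ban $(c,i)$ as forbidding the tag $i$ on the way to $c$, and of $\ast$ as forbidding nothing.

Fix for the moment a directed acyclic graph $D$ on $w$, and compute audiences as if $D$ were the subgraph of $H$ on $w$. Let $G_D$ be the subgraph of $G$ formed by the uncarried arrows, and let $U$ be the set of shared vertices. For any vertex $v$, let $U_v$ be the set of shared ancestors of $v$ in $G_D$. Note that for $q\in U$ and $c\in w$ we have $q\in U_c$ exactly when $c\in K(q)$.

For each $q\in U$ and $c\in K(q)$, choose a path from $q$ to $c$ in $G_D$. Let $\sigma(q,c)$ be its longest final segment that contains no parent of $c$ in $D$. This segment contains $c$; let $u(q,c)$ be its first vertex.

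The vertex $u=u(q,c)$ is shared. This is clear if $u=q$. Otherwise the path enters $u$ by an uncarried arrow $a\to u$, where $a\to c$ is an arrow of $D$. We have $c\in K(u)$, and if $K(u)$ were $\{c\}$ the arrow would be carried.

We say that a family of reals $r$ obeys \emph{rule $(q,c)$} if
\[
\ban(r_q)\ne\big(c,\ \tg(r_{u(q,c)})\big).
\]
We impose this rule at the vertices $v$ of $\sigma(q,c)$, for each of which $q$ and $u(q,c)$ lie in $U_v$. Define
\[
P_Dv=\{r\in[0,1]^{U_v}\mid r\text{ obeys every rule imposed at }v\}.
\]
This space is countably generated. It is nonempty, as we may take all bans to be $\ast$.

The mechanism of $v$ looks only at the parents of $v$ in $G_D$. If two of their values disagree on a common coordinate, it outputs a fixed point of $P_Dv$. Otherwise it merges them into a family $r\in[0,1]^{U_v\setminus\{v\}}$. If $v\notin U$ it outputs $r$, and if $v\in U$ it adjoins a uniformly distributed coordinate $r_v$.

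We check that this is a stochastic map into $P_Dv$. A rule $(q,c)$ imposed at $v$, with $v\ne u(q,c)$, is also imposed at the predecessor of $v$ on $\sigma(q,c)$, and so $r$ already obeys it. This deals with the case $v\notin U$. If $v\in U$, there remain the rules with $v=u(q,c)$. They all hold provided that $\ban(r_v)=\ast$ and that $\tg(r_v)$ occurs in none of the bans of the other coordinates. The permitted values of $r_v$ thus include a whole colour class, and so meet every Borel set of positive measure. Hence the trace of $\delta_r\otimes\mathrm{Leb}$ on $P_Dv$ is defined, and it depends measurably on $r$.

\begin{defn}[Test model]
The model $P_G$ is the product of the models $P_D$, over the finitely many directed acyclic graphs $D$ on $w$. That is, $P_Gv=\prod_DP_Dv$, and the mechanisms act independently on the factors.
\end{defn}

Let $J$ and $J_v$ be the disjoint unions, over all $D$, of the sets $U$ and $U_v$. Then $P_Gv$ consists of the points of $[0,1]^{J_v}$ that obey the rules imposed at $v$. The image of the prior in $\prod_v[0,1]^{J_v}$ is the law of $(r_{J_v})_v$, where $r$ is uniform on $[0,1]^J$.

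\section{Necessity of the criterion}

Suppose that $Q$ is a model of $H$ with $Q[w]=P_G[w]$. We work on the product of all the spaces $Qh$, with the prior of $Q$, and write $Z_h$ for the coordinates. Each $q\in J$ lies in $J_c$ for some $c\in w$, and we define $r_q$ to be the corresponding coordinate of one such $Z_c$. Then $r$ is uniform on $[0,1]^J$, and almost surely
\begin{equation}\label{eq.agree}
Z_b=r_{J_b}\quad\text{for all }b\in w.
\end{equation}
From now on $D$ is the subgraph of $H$ on $w$, and $U\subseteq J$ is the corresponding set of shared vertices. Fix an ancestral ordering of $H$ with the hidden vertices first. The \emph{past} of $c\in w$ is the family of variables preceding it.

\begin{lem}[Recolouring]\label{lem.key}
Let $q\in U$, $c\in K(q)$ and $u=u(q,c)$. If $r_q$ and $r_u$ are countable over the past of $c$, then $r_q$ is countable over $Z_{L(c)}$.
\end{lem}
\begin{proof}
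Write $\lambda=Z_{L(c)}$, and let $\Lambda$ be its space. Let $Y$ be the set of $s\in[0,1]^J$ such that $s_{J_b}\in P_Gb$ for every observed parent $b$ of $c$ in $H$. With $k$ the mechanism of $c$ in $Q$, define a measurable function on $\Lambda\times Y$ by
\[
\varphi(z,s)=k\Big(\big(z,(s_{J_b})_b\big),\ \{y\in P_Gc\mid y_q=s_q,\ y_u=s_u\}\Big).
\]
The map $k$ is a conditional for $Z_c$ given the past, and $(r_q,r_u)$ is countable over the past. By \eqref{eq.agree} and Lemma \ref{lem.count}(i), we therefore have $r\in Y$ and $\varphi(\lambda,r)>0$ almost surely.

The set $\{\varphi>0\}$ is the trace on $\Lambda\times Y$ of a measurable subset of $\Lambda\times[0,1]^J$. Remove from the latter all $(z,s)$ for which two coordinates of $s$ are equal, and call the result $E$. Then $(\lambda,r)\in E$ almost surely, and
\begin{equation}\label{eq.rule}
\text{if }(z,s)\in E\text{ and }s\in Y,\text{ then }s\text{ obeys rule }(q,c).
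\end{equation}
Indeed, in this case $\varphi(z,s)>0$, so $s$ agrees at $q$ and $u$ with a point of $P_Gc$, and rule $(q,c)$ is imposed at $c$.

Let $z\mapsto\mu_z$ be a conditional for $r$ given $\lambda$. For $s\in[0,1]^J$, form $a_z(s)$ by replacing with the number $2$ each coordinate $s_j$ that is not an atom of the $j$th marginal of $\mu_z$. This is jointly measurable in $z$ and $s$, and for each $z$ takes only countably many values. Hence, almost surely, the Borel set
\[
S=\{s\mid a_\lambda(s)=a_\lambda(r)\text{ and }(\lambda,s)\in E\}
\]
has $\mu_\lambda(S)>0$.

Suppose that $r_q$ is not countable over $\lambda$. By Lemma \ref{lem.count}(i), the coordinate $q$ is then replaced in $a_\lambda(r)$ with positive probability. Fix one outcome at which this happens, at which $\mu_\lambda(S)>0$, and at which \eqref{eq.agree} holds. Let $N\ni q$ be the set of replaced coordinates. On $S$, the coordinates outside $N$ are constant and equal to those of $r$. The coordinates in $N$ are distinct, and have atomless marginals under $\mu_\lambda|_S$. Lemma \ref{lem.col} thus gives $s\in S$ with
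\[
\chi(s_j)=\chi(r_j)\ \text{ for }j\ne q,\qquad
\tg(s_q)=\tg(r_q),\qquad
\ban(s_q)=(c,\tg(r_u)).
\]

In passing from $r$ to $s$ no tag has changed, so $s$ breaks rule $(q,c)$. It obeys the rules $(q,c')$ with $c'\ne c$, since its ban at $q$ names $c$. It obeys any other rule that $r$ obeys, since no other ban has changed. Now $r\in Y$, and by the choice of $\sigma(q,c)$ rule $(q,c)$ is imposed at no observed parent of $c$ in $H$. Thus $s\in Y$, which contradicts \eqref{eq.rule}.
\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(iv)]
We claim that $r_q$ is countable over $Z_{L(c)}$ for all $q\in U$ and $c\in K(q)$. Fix $q$, and assume the claim for its shared proper descendants. For each $c\in K(q)$, either $u(q,c)=q$, or by induction $r_{u(q,c)}$ is countable over the hidden variables, and so over the past of $c$. By Lemma \ref{lem.key}, the claim therefore holds for $(q,c)$ as soon as $r_q$ is countable over the past of $c$.

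First let $c$ be the last member of $K(q)$ in our ordering. As $|K(q)|\ge2$, the real $r_q$ is almost surely a coordinate of an earlier observed variable, so the claim holds for this $c$. It follows that $r_q$ is countable over the hidden variables, and hence over the past of every observed vertex. The claim then holds for all $c\in K(q)$.

The sets $L(c)$ are ancestral, so by Lemma \ref{lem.count}(ii) the real $r_q$ is countable over the variables in $\bigcap_{c\in K(q)}L(c)$. Since $r_q$ is uniform, this intersection cannot be empty. Thus $K(q)$ is a face for every shared $q$. The other audiences have at most one element, and so are faces too.
\end{proof}

This completes the proof of Theorem \ref{th.main}.

\chapter{Observational Equivalence}

Call two causal structures \emph{observationally equivalent} in $\stoch$, or in $\cgst$, if their models in that category have the same priors on $w$. By applying the criterion in both directions, we now find how much of an exogenous structure its priors remember.

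\begin{defn}[Nested, redundant and essential arrows]
Let $G$ be exogenous. An arrow $a\to b$ between observed vertices is \emph{nested} if every maximal face containing $a$ contains $b$. It is \emph{redundant} if every path of observed vertices that ends with this arrow consists of nested arrows. Otherwise it is \emph{essential}.
\end{defn}

For finite variables, an arrow $a\to b$ may be removed when $a$ has a hidden parent and all parents of $a$ are parents of $b$ \cite{HLP,E1}. Redundancy plays the corresponding role here, but involves the whole ancestry of $a$.

\begin{lem}\label{lem.ess}
Let $G$ and $H$ be exogenous, with the same faces. Then every audience of $G$ is a face of $H$ if and only if $H$ contains every essential arrow of $G$.
\end{lem}
\begin{proof}
Arrows out of hidden vertices are never carried, so for hidden $\ell$ in $G$ we have
\begin{equation}\label{eq.hidden}
K(\ell)=\bigcup_{v\in O(\ell)}K(v)\supseteq O(\ell).
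\end{equation}

Suppose that all audiences are faces, and let $a\to b$ be an uncarried arrow between observed vertices. Then $\{a,b\}\subseteq K(a)$ is a face. A maximal face containing $a$ thus has at least two elements, and so equals $O(\ell)$ for some hidden $\ell$ of $G$. By \eqref{eq.hidden} and maximality it equals $K(\ell)$, which contains $b$. Hence $a\to b$ is nested. Moreover $a$ is shared, so every arrow into $a$ is uncarried. Working backwards along paths, we see that $a\to b$ is redundant. Every essential arrow is therefore carried, and a carried arrow between observed vertices is an arrow of $H$.

Conversely, suppose that $H$ contains the essential arrows. We show, treating children before parents, that each uncarried arrow $a\to b$ between observed vertices is redundant. If it is not in $H$, this holds by assumption. If it is in $H$, then $K(b)\ne\{b\}$, so some arrow $b\to b'$ is uncarried. Here $b'$ is observed, as $G$ is exogenous. By induction $b\to b'$ is redundant, and hence so is $a\to b$.

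These arrows are in particular nested. So for observed $a$, the audience $K(a)$ lies in every maximal face containing $a$. For hidden $\ell$, equation \eqref{eq.hidden} then shows that $K(\ell)$ lies in any maximal face containing $O(\ell)$.
\end{proof}

\begin{thm}\label{th.equiv}
Let $G$ and $H$ be exogenous. If they are observationally equivalent in $\stoch$ or in $\cgst$, then they have the same faces and the same essential arrows. The converse holds in both categories when $G$ and $H$ are closed. Under the continuum hypothesis, it holds in $\cgst$ for all exogenous $G$ and $H$.
\end{thm}
\begin{proof}
Either equivalence gives condition (iv) of Theorem \ref{th.main} in both directions. Equation \eqref{eq.hidden}, which does not depend on the faces, then shows that $G$ and $H$ have the same faces. An essential arrow of $G$ ends a path of observed vertices whose first arrow is not nested. Every arrow of this path is essential in $G$, so by Lemma \ref{lem.ess} the path lies in $H$. Its last arrow is thus essential in $H$. By symmetry the essential arrows agree.

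Conversely, if the faces and essential arrows agree, Lemma \ref{lem.ess} gives (iv) in both directions, and we apply Theorem \ref{th.main}.
\end{proof}

\begin{ex}
Take the structure $H$ of Example \ref{ex.exo}, and add the arrow $c\to d$. On finite spaces this changes nothing, as every distribution was already compatible with $H$. The new arrow is nested, but it follows $a\to c$, which is not. It is therefore essential, and the two structures are inequivalent in both $\stoch$ and $\cgst$.
\end{ex}

\chapter*{Further Directions}

Three cases remain open here. The first is whether the continuum hypothesis can be removed for structures that are not closed. We do not know this even for Example \ref{ex.ch}. Since the hypothesis is consistent with ZFC if ZFC is consistent, no stronger necessary condition on the pair of finite graphs can be proved in ZFC for countably generated models. The second is whether, for such structures, the criterion suffices for models that are not countably generated.

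The third is to let the hidden variables of $H$ have observed parents. Example \ref{ex.exo} shows that the usual reduction to the exogenous case is not available. Our recolouring argument does not apply either, since a hidden variable that has read an observed one may choose its own colour in response.

\end{document}
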